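# A Two-Slot Proof of the Nonexistence of Uniformly Delay Optimal Single-bit Schedulers on Path Graphs with $N\ge4$ Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-power wireless devices can report very little about their queues, which makes schedulers that see only which queues are nonempty attractive. We consider $N$ slotted queues in a line, with independent Bernoulli arrivals, where neighbors cannot be served together. Mohan, Gopalan and Kumar showed that for $N\ge4$ no such *Queue Nonemptiness-Based* (QNB) policy stochastically minimizes the sum queue length at all times and at all stabilizable arrival rates. We prove this theorem by counting the departures in two slots, starting from three packets. The proof uses no auxiliary result. It rules out optimality at each individual stabilizable rate vector with $\lambda_1,\lambda_4>0$, even for randomized QNB policies designed for that vector.

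We also give short, separate proofs of the accompanying positive theorems: delay optimality for $N=3$, throughput-optimality of priority scheduling on paths and trees of cliques, and throughput-optimality of a channel sensing policy on stars of cliques with a single central queue.

## I. Introduction

In a wireless sensor network, the energy spent on reporting queue lengths is not available for sending data. It is therefore useful to know what a scheduler loses when each queue reports a single bit, saying whether it is empty.

With full queue lengths, the MaxWeight policy of Tassiulas and Ephremides [1] is throughput-optimal on every conflict graph. The same authors studied delay on path graphs in [2]. They showed that a policy can be modified, without increasing its backlog, to serve as many nonempty queues as possible, and they identified the optimal policy for three queues. Ji, Athanasopoulou and Srikant [3] obtained optimal or heavy-traffic optimal policies for systems with at most four links.

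Mohan, Gopalan and Kumar [4] (see also [5]) made a systematic study of QNB policies. Their analysis of path graphs leads to the following result, which is our subject.

> **Theorem** [4, Thm. 21]. On a path graph with $N\ge4$ queues, no QNB policy that always serves the largest possible number of nonempty queues is uniformly delay optimal.

The argument in [4] has four stages.

1. The coupling theorem of [2] restricts attention to maximum size schedules.
2. For $N=4$, a second coupling reduces the 96 such QNB policies to four.
3. These four are compared by switching off an end queue and applying a three-queue optimality theorem, itself proved through an infinite sequence of coupled policies. For strictness of the comparison, [4] refers to simulations.
4. Larger $N$ is handled by setting the additional arrival rates to zero.

Our proof needs none of these stages. Suppose the backlog is $(0,1,2,0)$ and a packet is about to arrive at Queue 4. Serving Queue 3, and then Queues 2 and 4 together, removes three packets in two slots. Any other first move removes at most two. In the mirror state $(0,2,1,0)$, with an arrival at Queue 1, the correct first move is Queue 2. A QNB policy cannot tell the two states apart.

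It remains to check that serving the longer queue never costs a departure in these two slots, whatever arrives. This holds because that move keeps both queues nonempty. The principle of serving a longer queue to preserve later options goes back at least to [6]. Short arrival patterns have also been used to rule out sample-path optimal policies in multihop networks [7].

### A. Contributions and Organization

- After describing the model (Sec. II), we prove the nonexistence theorem (Thm. 1, Sec. III). The proof is complete in that section and applies to every stabilizable rate vector with $\lambda_1,\lambda_4>0$.
- We show that the restriction $N\ge4$ is needed, by a short proof of the known optimality theorem for three queues (Sec. IV).
- We prove the throughput-optimality theorems of [4] for priority, spliced and channel sensing policies (Sec. V). This includes strong stability of the Top-Down policy on paths of every length, which [4] leaves as future work.

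## II. The Scheduling Problem: Model and Notation

### A. Queues and Policies

We use the model of [4]. There are $N$ queues, and time is divided into slots $t=0,1,2,\dots$. The backlog vector starts from a deterministic state and evolves as
$$\mathbf Q(t+1)=\mathbf Q(t)-\mathbf D(t)+\mathbf A(t+1).$$
The arrivals $A_i(t)$ are Bernoulli with mean $\lambda_i$, independent across queues and slots. The departure $D_i(t)$ is $1$ if Queue $i$ is nonempty and is served in slot $t$, and is $0$ otherwise. Queues adjacent in the *conflict graph* cannot be served together. We write $|\mathbf Q|=\sum_iQ_i$, and $\mathbf e_i$ for the $i$th unit vector.

In a *path graph*, Queue $i$ conflicts with Queue $i+1$ for $1\le i<N$. We consider the stabilizable rates
$$\Lambda_N^o=\{\boldsymbol\lambda\in\mathbb R_+^N:\lambda_i+\lambda_{i+1}<1,\ 1\le i<N\}.$$

A policy chooses the queues to serve from the history so far, possibly using randomization independent of the arrivals. The *occupancy vector* $\boldsymbol\zeta(t)$ has entries $\mathbb I_{\{Q_i(t)>0\}}$.

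- A policy is **QNB** if it observes the backlogs only through occupancy vectors. We allow it to be randomized, to vary with time, and to depend on $\boldsymbol\lambda$.
- A policy is **Maximum Size Matching (MSM)** if in each slot it serves as many nonempty queues as the conflicts allow.
- $\Pi_M^{(N)}$ is the class of MSM policies whose decision is a fixed function of $\boldsymbol\zeta(t)$.

### B. Performance Metrics

**Definition.** A policy $\pi$ is *delay optimal at* $\boldsymbol\lambda$ if, for every policy $\pi'$ and every common initial state,
$$|\mathbf Q^{\pi}(t)|\le_{st}|\mathbf Q^{\pi'}(t)|\qquad\text{for all }t\ge0, \tag{1}$$
where $\le_{st}$ is the usual stochastic order. It is *uniformly delay optimal* if this holds at every $\boldsymbol\lambda\in\Lambda_N^o$.

Since (1) implies the same inequality between the means, one strict inequality of means in the opposite direction disproves optimality.

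The system is *strongly stable* if $\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\mathbf Q(t)|<\infty$. The *capacity region* is the closure of the set of rates at which some policy achieves this. A policy is *throughput-optimal* if it achieves strong stability throughout the interior of that region.

## III. Path Graphs with $N\ge4$: Delay with QNB Policies

> **Theorem 1.** Consider a path graph with $N\ge4$ queues, and let $\boldsymbol\lambda\in\Lambda_N^o$ have $\lambda_1,\lambda_4>0$. For every QNB policy $\pi$, there are an initial state and a policy $\pi'\in\Pi_M^{(N)}$ such that
> $$\mathbb E|\mathbf Q^{\pi'}(2)|<\mathbb E|\mathbf Q^{\pi}(2)|.$$
> Hence no QNB policy is delay optimal at $\boldsymbol\lambda$. In particular, no QNB policy, whether in $\Pi_M^{(N)}$ or not, is uniformly delay optimal.

**Proof.** Suppose that exactly Queues 2 and 3 are nonempty at time $0$. Since $\pi$ cannot serve both, it leaves one of them, say Queue $b$, unserved with probability at least $1/2$. Since $\pi$ is QNB, this holds whatever the two queue lengths are. Let $a$ be the other of these two queues, and let $c$ be the other neighbor of $b$. Thus
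$$(a,b,c)=(2,3,4)\quad\text{or}\quad(3,2,1).$$

Start with one packet in Queue $a$ and two in Queue $b$. Let $\pi'$ be any policy in $\Pi_M^{(N)}$ that serves $b$ at this occupancy vector. Give both systems the same arrivals, so that it suffices to compare their departures in slots $0$ and $1$.

*The policy $\pi'$ never removes fewer packets.* In slot $0$, it removes one packet and $\pi$ removes at most one. Both $a$ and $b$ remain nonempty under $\pi'$. So every queue that is nonempty under $\pi$ at time $1$ is also nonempty under $\pi'$. Being MSM, $\pi'$ removes at least as many packets as $\pi$ in slot $1$.

*With positive probability it removes more.* Consider the event that $\pi$ does not serve $b$ in slot $0$ and that $\mathbf A(1)=\mathbf e_c$. On this event $\pi'$ removes three packets: one from $b$, and then one each from $a$ and $c$. The policy $\pi$ removes at most two: the single packet of $a$, and one packet from the conflicting pair $\{b,c\}$ in slot $1$. Therefore
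$$\mathbb E|\mathbf Q^{\pi}(2)|-\mathbb E|\mathbf Q^{\pi'}(2)|\ \ge\ \frac12\,\lambda_c\prod_{j\ne c}(1-\lambda_j)\ >\ 0.\qquad\blacksquare$$

This proves [4, Thm. 21]. The next two remarks extend it and are not needed for it.

*Remark 1 (A prescribed initial state).* If $\pi\in\Pi_M^{(N)}$ and $\lambda_1,\dots,\lambda_4>0$, then $\pi$ fails to be optimal from every initial state, including the empty one. Let $m=|\mathbf Q(0)|$. With positive probability, nothing arrives at times $1,\dots,m$ and $\mathbf A(m+1)=\mathbf A(m+2)=\mathbf e_2+\mathbf e_3$. On this event $\mathbf Q^\pi(m)=\mathbf 0$ and $\mathbf Q^\pi(m+2)=\mathbf e_a+2\mathbf e_b$. Consider the policy that follows $\pi$, but switches to $\pi'$ if it finds the latter state at time $m+2$. By the proof above, it has a strictly smaller mean backlog at time $m+4$.

*Remark 2 (Full state information).* For $N\ge4$, even a policy $\pi$ that sees all queue lengths cannot be uniformly delay optimal if it does not depend on $\boldsymbol\lambda$. Start from $\mathbf e_2+\mathbf e_3$, define $a,b,c$ and $\pi'$ from the first decision of $\pi$ as above, and take $\boldsymbol\lambda=\frac12\mathbf e_c$. In two slots, $\pi'$ removes every packet present before time $2$. Under $\pi$, Queues $b$ and $c$ are both nonempty at time $1$ with probability at least $1/4$, and then a packet is left over. The gap between the mean backlogs at time $2$ is thus at least $1/4$. This gap is a polynomial in $\boldsymbol\lambda$, so it remains positive at nearby rate vectors with all entries positive.

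## IV. The Path Graph with $N=3$

The proof of Thm. 1 needs each of Queues 2 and 3 to have a second neighbor. With three queues the conclusion fails. Consider the QNB policy of [2], denoted $\tilde\pi^{(3)}_{IQ}$ in [4].

*At time $t$:*

1. If Queues 1 and 3 are both nonempty, serve both.
2. Otherwise, serve Queue 2 if it is nonempty.
3. Otherwise, serve the remaining nonempty queue, if there is one.

**Theorem 2** ([2], [4, Thm. 5])**.** On the path graph with three queues, give $\tilde\pi^{(3)}_{IQ}$ and any other policy the same initial state and the same arrivals. At every time, the sum queue length under $\tilde\pi^{(3)}_{IQ}$ is at most that under the other policy.

The proof, in Appendix A, compares each conflicting pair with a single-server queue. That comparison is standard (see, e.g., [8]), and we claim no novelty for it.

## V. Cluster-of-Cliques Networks: Throughput Optimal Scheduling

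### A. Priority Scheduling on a Tree of Cliques

Partition the queues into cliques $\mathcal C_v$, indexed by the vertices of a finite rooted tree. Two queues conflict exactly when they lie in the same clique or in adjacent cliques. Path graphs are of this form, as are the Linear-Array-of-Cliques and Star-of-Cliques networks of [4].

Write $p(v)$ for the parent of $v$, and give the root a dummy parent containing no queues. Let $W_v(t)$ and $B_v(t)$ be the total backlog and the total arrivals in $\mathcal C_v\cup\mathcal C_{p(v)}$ at time $t$. Set $W\equiv0$ at the dummy vertex. At most one packet per slot leaves $\mathcal C_v\cup\mathcal C_{p(v)}$. Hence every rate vector in the interior of the capacity region satisfies
$$\mathbb EB_v<1\quad\text{for all }v. \tag{2}$$

The *root-first* policy is the following QNB policy.

*At time $t$:* visit the cliques from the root outward. Serve one nonempty queue of $\mathcal C_v$, if there is one, unless a queue of $\mathcal C_{p(v)}$ is transmitting.

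**Theorem 3.** On a finite tree of cliques, under (2), the root-first policy satisfies $\sup_t\mathbb E|\mathbf Q(t)|<\infty$. It is therefore throughput-optimal.

The proof is in Appendix B. It combines an induction along the priority order with an exponential drift estimate of the kind used in [9]. Li and Negi [10] had already used such an induction, at the fluid scale, for static priorities on general conflict graphs. Their result yields rate stability under (2), meaning that departure rates equal arrival rates. Thm. 3 gives the strong stability required in [4].

*Remark 3.* Rooting a path at an end gives the Top-Down or Bottom-Up policy of [4]. Rooting it at the middle gives the splice of these two policies. Thus Thm. 3 contains [4, Thms. 3 and 12], and shows that the hypothesis of the latter holds for every $N$. It also covers the corresponding policies on linear arrays of cliques, and the policy that gives priority to the center of a star. Together with Thm. 2, it shows that $\tilde\pi^{(3)}_{IQ}$ is throughput-optimal, which is [4, Thm. 4].

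### B. Decentralized Scheduling by Channel Sensing

Consider a star of cliques whose central clique is a single queue. In each peripheral clique one queue, the *incumbent*, holds the turn. The channel sensing policy $\phi^{(S)}_{CS}$ of [4] acts as follows, with sensing time included in the slot.

*At time $t$:*

1. If the central queue is nonempty, it transmits.
2. Otherwise, in each peripheral clique, the incumbent transmits if it is nonempty. If it is empty, it hands over to the queue in its clique that has waited longest for a turn. That queue becomes the incumbent and transmits if it is nonempty.

With initial ties broken in a fixed order, the turn moves cyclically within each clique.

**Theorem 4** ([4, Thm. 27])**.** On a star of cliques with a single central queue, $\phi^{(S)}_{CS}$ is throughput-optimal.

The proof, in Appendix C, is a one-slot drift calculation. We take the squared backlog of the center and one peripheral clique, as [4] does for its centralized policies, and add a linear term that compensates for slots lost in handovers.

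## VI. Conclusion and Future Work

On a path with at least four queues and $\lambda_1,\lambda_4>0$, two states with the same occupancy vector call for different first decisions. Two slots suffice to show this, which proves the nonexistence theorem of [4].

Like that theorem, Thm. 1 concerns the criterion (1), which asks for optimality at every time. It does not quantify the loss in steady-state mean delay. Determining that loss for the best QNB policy is a natural next question.

## VII. Appendix

### A. Proof of Theorem 2

Let $\tilde{\mathbf Q}$ and $\mathbf Q$ be the backlogs under $\tilde\pi^{(3)}_{IQ}$ and the other policy. For $P=\{1,2\}$ or $\{2,3\}$, write $Q_P=\sum_{i\in P}Q_i$. The policy $\tilde\pi^{(3)}_{IQ}$ removes a packet from $P$ whenever $P$ holds one, and no policy removes more than one. The map $x\mapsto(x-1)^+$ is nondecreasing, so induction gives
$$\tilde Q_P(t)\le Q_P(t)\quad\text{for all }t. \tag{3}$$

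Now suppose $|\tilde{\mathbf Q}(t)|\le|\mathbf Q(t)|$, as is the case at $t=0$.

- If $\tilde Q_1(t)$ and $\tilde Q_3(t)$ are both positive, $\tilde\pi^{(3)}_{IQ}$ removes two packets, which is the most that any policy can remove.
- Otherwise, all its packets lie in one pair $P$, and $(\tilde Q_P(t)-1)^+$ packets remain after service. Under the other policy at least $(Q_P(t)-1)^+$ remain, which is no smaller by (3).

In both cases, adding the common arrivals gives $|\tilde{\mathbf Q}(t+1)|\le|\mathbf Q(t+1)|$. $\blacksquare$

### B. Proof of Theorem 3

If $\mathcal C_v$ holds a packet at time $t$, one packet leaves $\mathcal C_v\cup\mathcal C_{p(v)}$. If it does not, then $W_v(t)\le W_{p(v)}(t)$. Hence
$$W_v(t+1)\le\max\{W_v(t)-1,\ W_{p(v)}(t)\}+B_v(t+1). \tag{4}$$

The function $z\mapsto\mathbb Ez^{B_v-1}$ equals $1$ at $z=1$, and its derivative there is negative by (2). We can therefore fix $z>1$ such that $\rho:=\max_v\mathbb Ez^{B_v-1}<1$.

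Put $m_v(t)=\mathbb Ez^{W_v(t)}$. Exponentiate (4), bound the maximum by a sum, and use the independence of $B_v(t+1)$ from the past. This gives
$$m_v(t+1)\le\rho\,m_v(t)+\rho z\,m_{p(v)}(t).$$
Since $\rho<1$, the sequence $m_v$ is bounded whenever $m_{p(v)}$ is. At the dummy vertex $m\equiv1$, so every $m_v$ is bounded, by induction from the root. Finally, $|\mathbf Q|\le\sum_vW_v\le\sum_vz^{W_v}/\ln z$. $\blacksquare$

### C. Proof of Theorem 4

Root the star at its center and fix a peripheral clique $\mathcal C_v$, with $n$ queues. Write $W=W_v$, $B=B_v$ and $\epsilon=1-\mathbb EB$, which is positive by (2). Let $U(t)$ indicate that no packet leaves the center or $\mathcal C_v$ in slot $t$. Then
$$W(t+1)=W(t)+B(t+1)-1+U(t). \tag{5}$$

Charge each packet in $\mathcal C_v$ the number of handovers needed to make its queue the incumbent, a number between $0$ and $n-1$. Let $H(t)$ be the total charge at time $t$. A handover occurs only when the incumbent is empty, so it lowers the charge of every waiting packet by one. Charges do not change otherwise.

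If $U(t)=1$, the center and the incumbent are both empty. In that case a handover occurs and all $W(t)$ packets lie in $\mathcal C_v$. Therefore
$$H(t+1)\le H(t)-U(t)W(t)+nB(t+1). \tag{6}$$

Set $L=W^2+2H$. When we square (5) and add twice (6), the terms $\pm2U(t)W(t)$ cancel. Since $0\le B\le n+1$, we obtain
$$L(t+1)-L(t)\le2W(t)\big(B(t+1)-1\big)+3(n+1)^2.$$
Take expectations, using the independence of $B(t+1)$ and $W(t)$, and sum over $t<T$. Since $L\ge0$,
$$\frac1T\sum_{t<T}\mathbb EW(t)\le\frac{3(n+1)^2}{2\epsilon}+\frac{L(0)}{2\epsilon T}.$$
Summing over the peripheral cliques proves strong stability. $\blacksquare$

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[2] L. Tassiulas and A. Ephremides, "Dynamic scheduling for minimum delay in tandem and parallel constrained queueing models," *Annals of Operations Research*, vol. 48, 1994.

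[3] T. Ji, E. Athanasopoulou and R. Srikant, "On optimal scheduling algorithms for small generalized switches," *IEEE/ACM Trans. Networking*, vol. 18, 2010.

[4] A. Mohan, A. Gopalan and A. Kumar, "Throughput optimal decentralized scheduling with single-bit state feedback for a class of queueing systems," arXiv:2002.08141, 2020.

[5] A. Mohan, A. Gopalan and A. Kumar, "Reduced-state, optimal scheduling for decentralized medium access control of a class of wireless networks," *IEEE/ACM Trans. Networking*, vol. 28, no. 3, pp. 1017–1032, 2020.

[6] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Information Theory*, vol. 39, 1993.

[7] S. Hariharan and N. B. Shroff, "On sample-path optimal dynamic scheduling for sum-queue minimization in forests," *IEEE/ACM Trans. Networking*, vol. 22, 2014.

[8] G. R. Gupta and N. B. Shroff, "Delay analysis for wireless networks with single hop traffic and general interference constraints," *IEEE/ACM Trans. Networking*, vol. 18, 2010.

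[9] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, 1982.

[10] Q. Li and R. Negi, "Greedy maximal scheduling in wireless networks," arXiv:1007.4840, 2010.
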